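\documentclass[12pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CCC}{\mathbb{C}}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\FFF}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\image}{Im}
\newcommand{\maxrank}{\mathrm{max.rank}}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem*{notation}{Notation}

\begin{document}

\title{A short proof of the Sumi--Miyazaki--Sakata bounds for the rank of
$3$-tensors over the real and the complex number field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Data indexed in three ways are often analysed by writing them as a sum of
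terms $a\otimes b\otimes c$ (see the survey of Kolda and Bader~\cite{KB}).
The least number of terms needed is the rank of the tensor. The largest rank
that occurs in a given size tells how many terms a model must allow in order
to represent all data of that size. We write $\maxrank_\FFF(m,n,p)$ for this
number in size $m\times n\times p$, where $\FFF$ is $\RRR$ or $\CCC$, and we
regard a tensor of this size as a list of $p$ matrices, its slices.

Ja'Ja'~\cite{JJ} determined the maximal rank for two slices. Atkinson and
Stephens~\cite{AS} and Atkinson and Lloyd~\cite{AL} bounded it over $\CCC$
for any number of slices, and Buczy\'nski and Micha{\l}ek~\cite{BM} recently
found its asymptotics when all three sizes grow proportionally. For three
slices, Atkinson and Stephens announced without proof that
$\maxrank_\CCC(n,n,3)\leq 2n-1$ and $\maxrank_\CCC(n,n+1,3)\leq 2n$. These
claims were established, in a stronger form, by Sumi, Miyazaki and
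Sakata~\cite[Theorems 4.5 and 4.8]{SMS}. They showed that, over both fields,
an $m\times n\times 3$ tensor $T$ satisfies
$$
\rank_\FFF T\leq m+n-1
$$
if $m<n$, or if $m=n$ and the span of the slices contains a non-zero singular
matrix. Their proof, the only one in this generality that we know, uses seven
lemmas. It treats square and non-square tensors separately, and divides each
case further according to the rank of a slice, the support of the other
slices, and the linear relations among certain rows and columns. (For the
single size $3\times3\times3$ over $\CCC$, see also Bremner and
Hu~\cite{BH}.)

The aim of this paper is to give a short proof of this result. Both cases
follow from one statement, Theorem~\ref{thm:main}: the bound $m+n-1$ holds
whenever a non-trivial combination of the slices has a non-zero kernel
vector~$y$. Say that $T=(A;B;C)$ and $Cy=0$. If $Ay$ and $By$ are linearly
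dependent, we remove one column at the cost of one term, transpose, and use
induction. If they are independent, a single construction decomposes $T$ into
one term for each row and one term for each column but the last. This
construction is the same for every shape of $T$ and every rank of $C$.

Some of the ingredients are known. Lemma~\ref{lem:pencil} is a form of the
method of Atkinson and Stephens~\cite[Lemmas 3 and 4]{AS}, carried over to
$\RRR$ in \cite[Section 3]{SMS}: a large diagonal correction gives a pair of
matrices distinct eigenvalues. The idea of choosing the correction so that it
cancels a column comes from \cite[Lemmas 4.6 and 4.7]{SMS}, where it is used
only when $\rank C=m<n$. Columns of rank one are also split off in
\cite{SMS}. Our observation is that cancelling a column works in general,
because each row on which $C$ vanishes can be added afterwards at the cost of
one term. This removes the need for the second half of Lemma~3.1 and for
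Lemmas 4.3 and 4.4 of \cite{SMS}, and for the case analysis built on them.

Section~\ref{sec:prelim} fixes notation and proves the one perturbation lemma
that we need. Section~\ref{sec:three} contains the proof for three slices.
Section~\ref{sec:many}, which is not used in that proof, deduces from the
same lemma the other main results of \cite{SMS}, the bounds for $p$ slices in
their Theorems 3.4 and 3.7. There we follow the known line of argument.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
\begin{enumerate}
\item
$\FFF$ is $\RRR$ or $\CCC$. All vectors and matrices have entries in $\FFF$,
and $\langle\ \rangle$ denotes linear span over $\FFF$. We write $E_r$ for
the identity matrix of size $r$, $O$ for a zero matrix and $e_i$ for the
$i$-th unit vector.
\item
$T=(A_1;\cdots;A_p)$ is the $m\times n\times p$ tensor whose slices are the
$m\times n$ matrices $A_k$. We put $PTQ=(PA_1Q;\cdots;PA_pQ)$, and we
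transpose $T$ by transposing every slice.
\item
For $T=(A;B;C)$, $x\in\FFF^m$ and $w\in\FFF^n$, we put
$$
T(x,w)=(x^TAw,\ x^TBw,\ x^TCw)\in\FFF^3.
$$
\end{enumerate}
\end{notation}

\begin{definition}
$\rank_\FFF T$ is the least $s$ such that $T$ is a sum of $s$ tensors
$a\otimes b\otimes c$ with $a\in\FFF^m$, $b\in\FFF^n$ and $c\in\FFF^p$. Its
maximum over all $m\times n\times p$ tensors is $\maxrank_\FFF(m,n,p)$.
\end{definition}

The rank is subadditive. It does not change if we replace $T$ by $PTQ$ with
$P$ and $Q$ non-singular, transform the slices by an invertible linear
substitution, transpose $T$, or delete a column that is zero in all slices.
We use these facts freely.

\begin{lemma}\label{lem:pencil}
Let $\mu_0,\mu_1,\ldots,\mu_r\in\FFF$ be distinct. Let $U_\eps$ and $V_\eps$
be $r\times n$ matrices depending continuously on $\eps\in\RRR$, with
$$
\rank U_0=r\quad\text{and}\quad V_0=\diag(\mu_1,\ldots,\mu_r)\,U_0 .
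$$
Then for small $\eps$ there are $\lambda_0(\eps),\ldots,\lambda_r(\eps)\in\FFF$,
with $\lambda_k(\eps)\to\mu_k$ as $\eps\to0$, such that the kernels of the
matrices $V_\eps-\lambda_k(\eps)U_\eps$ $(0\leq k\leq r)$ together span
$\FFF^n$.
\end{lemma}

\begin{proof}
For $r=0$ the kernel is all of $\FFF^n$, so let $r\geq1$. Take an $n\times r$
matrix $Q$ with $U_0Q=E_r$. For small $\eps$ the matrix
$M_\eps=(U_\eps Q)^{-1}V_\eps Q$ is defined, and it tends to
$\diag(\mu_1,\ldots,\mu_r)$. Simple roots of a polynomial persist in $\FFF$
under small changes of the coefficients, by the implicit function theorem.
Hence $M_\eps$ has distinct eigenvalues
$\lambda_1(\eps),\ldots,\lambda_r(\eps)\in\FFF$ tending to
$\mu_1,\ldots,\mu_r$. If $v_1,\ldots,v_r$ are corresponding eigenvectors, then
$Qv_k\in\ker(V_\eps-\lambda_k(\eps)U_\eps)$, and the $Qv_k$ span $\image Q$.

Put $\lambda_0(\eps)=\mu_0$. For small $\eps$ this is not an eigenvalue of
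$M_\eps$. So $(V_\eps-\mu_0U_\eps)Q$ is non-singular, which gives
$\FFF^n=\image Q\oplus\ker(V_\eps-\mu_0U_\eps)$.
\end{proof}

\section{$\maxrank(m,n,3)$}\label{sec:three}

In this section $T=(A;B;C)$ is an $m\times n\times3$ tensor, where $m$ and
$n$ are any positive integers. We begin with the form of decomposition that
we look for.

\begin{lemma}\label{lem:rowcol}
Suppose that there are bases $x_1,\ldots,x_m$ of $\FFF^m$ and
$w_1,\ldots,w_n$ of $\FFF^n$, and vectors
$c_1,\ldots,c_m,d_1,\ldots,d_{n-1}\in\FFF^3$, such that for every $i$
$$
T(x_i,w_j)\in\langle c_i,d_j\rangle\quad(j<n)
\qquad\text{and}\qquad
T(x_i,w_n)\in\langle c_i\rangle .
$$
Then $\rank_\FFF T\leq m+n-1$.
\end{lemma}

\begin{proof}
Write $T(x_i,w_j)=\alpha_{ij}c_i+\beta_{ij}d_j$ for $j<n$ and
$T(x_i,w_n)=\alpha_{in}c_i$. If $P$ has rows $x_i^T$ and $Q$ has columns
$w_j$, then
\[
PTQ=\sum_{i=1}^m e_i\otimes\Bigl(\sum_{j=1}^n\alpha_{ij}e_j\Bigr)\otimes c_i
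+\sum_{j=1}^{n-1}\Bigl(\sum_{i=1}^m\beta_{ij}e_i\Bigr)\otimes e_j\otimes d_j .
\qedhere
\]
\end{proof}

The next lemma is the heart of the proof. We take $w_n$ close to a kernel
vector of $C$, which essentially determines the $c_i$, and we obtain the
other $w_j$ from Lemma~\ref{lem:pencil}.

\begin{lemma}\label{lem:key}
Suppose that $Cy=0$ and that $Ay$ and $By$ are linearly independent. Then
$\rank_\FFF T\leq m+n-1$.
\end{lemma}

\begin{proof}
Let $H\subset\FFF^3$ be the plane of vectors with third coordinate $0$, and
put $d(\lambda)=(1,\lambda,0)$. By assumption, $x\mapsto T(x,y)$ maps
$\FFF^m$ onto $H$. Let $r=\rank C$. Take $z$ with $Cz\neq0$ (or $z=0$ if
$r=0$), and put $y_\eps=y+\eps z$.

\smallskip
\emph{The rows.}
Let $x_{r+1},\ldots,x_m$ be a basis of $\{x\mid x^TC=0\}$. For $i>r$ we have
$T(x_i,w)\in H$ for all $w$. There is a vector $c_i(\eps)\in H$, continuous
in $\eps$, with
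$$
c_i(0)\neq0\quad\text{and}\quad T(x_i,y_\eps)\in\langle c_i(\eps)\rangle .
$$
Indeed, if $T(x_i,y)\neq0$, take $T(x_i,y_\eps)$ itself. Otherwise
$T(x_i,y_\eps)=\eps T(x_i,z)$, and a constant vector will do.

Now choose $x_1,\ldots,x_r$ one after another, putting
$c_i(\eps)=T(x_i,y_\eps)$ each time, so that
\begin{itemize}
\item
$x_i$ is not in the span of the vectors $x_k$ chosen before it (including
those with $k>r$),
\item
$x_i^TCz\neq0$ and $x_i^TAy\neq0$, and
\item
$T(x_i,y)$ is not a multiple of $c_k(0)$ for any of those $k$.
\end{itemize}
This is possible, since $x_i$ has only to avoid finitely many proper
subspaces of $\FFF^m$. We obtain a basis $x_1,\ldots,x_m$, which we scale so
that $x_i^TCz=1$ for $i\leq r$. For these $i$ we can write
$T(x_i,y)=a_i\,d(\mu_i)$, where $a_i\neq0$ and $\mu_1,\ldots,\mu_r$ are
distinct. Choose one more $\mu_0\in\FFF$ such that $d(\mu_0)$ lies on none of
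the lines $\langle c_1(0)\rangle,\ldots,\langle c_m(0)\rangle$. Then
$\mu_0,\ldots,\mu_r$ are distinct, and
\begin{equation}\label{eq:avoid}
H=\langle c_i(0),d(\mu_k)\rangle\qquad(i>r,\ 0\leq k\leq r).
\end{equation}

\emph{The columns.}
Let $U_\eps$ and $V_\eps$ be the $r\times n$ matrices whose $i$-th rows are
$$
(x_i^TAy_\eps)\,x_i^TC-\eps\,x_i^TA
\qquad\text{and}\qquad
(x_i^TBy_\eps)\,x_i^TC-\eps\,x_i^TB
$$
respectively. Since $x_i^TCy_\eps=\eps$, a comparison of the three
coordinates shows that
\begin{equation}\label{eq:identity}
\eps\,T(x_i,w)=(x_i^TCw)\,c_i(\eps)-\bigl((U_\eps w)_i,\ (V_\eps w)_i,\ 0\bigr)
\qquad(i\leq r,\ w\in\FFF^n).
\end{equation}
The rows $a_i\,x_i^TC$ of $U_0$ are linearly independent, because
$x_1,\ldots,x_r$ span a complement of $\{x\mid x^TC=0\}$. Also
$V_0=\diag(\mu_1,\ldots,\mu_r)U_0$. So Lemma~\ref{lem:pencil} applies.

Fix $\eps\neq0$ so small that the conclusion of that lemma holds, that
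$y_\eps\neq0$, and that \eqref{eq:avoid} remains true with $c_i(\eps)$ and
$\lambda_k(\eps)$ in place of $c_i(0)$ and $\mu_k$. The kernels in the lemma
span $\FFF^n$, so we can complete $w_n=y_\eps$ to a basis by vectors
$w_1,\ldots,w_{n-1}$ with
$$
V_\eps w_j=\nu_jU_\eps w_j,\qquad
\nu_j\in\{\lambda_0(\eps),\ldots,\lambda_r(\eps)\}.
$$

Put $c_i=c_i(\eps)$ and $d_j=d(\nu_j)$, and let $j<n$. If $i\leq r$, then
$T(x_i,w_j)\in\langle c_i,d_j\rangle$ by \eqref{eq:identity}. If $i>r$, then
$T(x_i,w_j)\in H=\langle c_i,d_j\rangle$. Finally
$T(x_i,w_n)\in\langle c_i\rangle$ for all $i$ by the choice of $c_i$. Hence
Lemma~\ref{lem:rowcol} gives the bound.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Let $T=(A;B;C)$ be an $m\times n\times3$ tensor over $\FFF$. If
$\rank(\alpha A+\beta B+\gamma C)<n$ for some non-zero
$(\alpha,\beta,\gamma)\in\FFF^3$, then $\rank_\FFF T\leq m+n-1$.
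\end{thm}

\begin{proof}
We use induction on $m+n$. After changing the slices and the basis of
$\FFF^n$, we may assume that $Ce_n=0$. By Lemma~\ref{lem:key} we may assume
that $Ae_n$ and $Be_n$ are linearly dependent, and hence, after a change of
the first two slices, that $Be_n=0$. Let $\Pi$ be a projection of $\FFF^m$
onto a line containing $Ae_n$. Then
$$
T=(\Pi A;\,O;\,O)+\bigl((E_m-\Pi)A;\,B;\,C\bigr).
$$
The first summand has rank at most $1$, and the last column of the second
summand is zero in all slices. This settles the case $n=1$. If $n>1$, delete
that column and transpose. We get an $(n-1)\times m\times3$ tensor whose
first slice has rank less than $m$, since $E_m-\Pi$ is singular. By induction
this tensor has rank at most $m+n-2$, and the theorem follows.
\end{proof}

\begin{cor}[{\cite[Theorems 4.5 and 4.8]{SMS}}]\label{cor:three}
\leavevmode
\begin{enumerate}
\item
If $m<n$, then $\maxrank_\FFF(m,n,3)\leq m+n-1$.
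\item
If the span of the slices of an $n\times n\times3$ tensor $T$ contains a
non-zero singular matrix, then $\rank_\FFF T\leq2n-1$.
\item
If $\FFF=\CCC$ or $n$ is odd, then $\maxrank_\FFF(n,n,3)\leq2n-1$.
\end{enumerate}
\end{cor}

\begin{proof}
In the first two cases the hypothesis of Theorem~\ref{thm:main} is clear. In
the third it holds because the binary form $\det(\alpha A+\beta B)$ of degree
$n$ has a non-trivial zero in $\FFF^2$.
\end{proof}

In particular, the maximal rank is at most $5$ in size $3\times3\times3$ and
at most $9$ in size $5\times5\times3$ over both fields. Over $\CCC$ it is at
most $7$ in size $4\times4\times3$ and at most $11$ in size
$6\times6\times3$. As in \cite{SMS}, we make no claim of the bound $2n-1$ for
real square tensors in which every non-trivial combination of the slices is
non-singular. Such tensors exist: an example is given by the $4\times4$
matrices of multiplication by the quaternions $1$, $i$ and $j$.

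\section{$\maxrank(m,n,p)$}\label{sec:many}

In this section we recover the bounds of \cite{SMS} for any number of slices,
by the method of \cite{AS,AL,SMS}. A matrix, square or not, is called
diagonal if its $(i,j)$ entries vanish for $i\neq j$. A tensor $T$ is called
diagonalizable if all slices of $PTQ$ are diagonal for some non-singular $P$
and $Q$.

\begin{lemma}\label{lem:pair}
Let $A$ and $B$ be $m\times n$ matrices with $m\leq n$. There are diagonal
matrices $D$ and $D'$ such that $\rank_\FFF(A+D;B+D')\leq n$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pencil} with $\mu_k=k$, $U_\eps=\eps A+(E_m,O)$ and
$V_\eps=\eps B+(\diag(1,\ldots,m),O)$. For small $\eps\neq0$ we get a basis
$w_1,\ldots,w_n$ of $\FFF^n$ with $V_\eps w_j=\nu_jU_\eps w_j$ for some
$\nu_j\in\FFF$. In this basis the tensor $(U_\eps;V_\eps)$ is
$\sum_jU_\eps w_j\otimes e_j\otimes(1,\nu_j)$. Now divide by $\eps$.
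\end{proof}

For even $p$ we also need the following result of Sumi, Miyazaki and
Sakata~\cite[Corollary 3.10]{SMS2}. We include a proof, which is essentially
theirs.

\begin{lemma}\label{lem:half}
If $m\leq n$, every $m\times n\times2$ tensor becomes diagonalizable after
adding a tensor of rank at most $\min\{m,\lfloor n/2\rfloor\}$.
\end{lemma}

\begin{proof}
The bound $m$ is obtained by cancelling one slice. For the other bound we use
Kronecker's canonical form~\cite[Chapter XII]{G}, with the regular part in
rational canonical form. It says that for suitable non-singular $P$ and $Q$
the tensor $PTQ$ is block diagonal, with blocks of the following kinds:
\begin{itemize}
\item
$(E_k;M)$ or $(M;E_k)$, where $k\geq1$ and $M$ is a $k\times k$ companion
matrix, with its coefficients in the last row;
\item
$L_k=((E_k,0);(0,E_k))$ of size $k\times(k+1)\times2$, or its transpose
$L_k^T$, where $k\geq0$.
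\end{itemize}
Here $L_0$ is a zero column and $L_0^T$ is a zero row. A block diagonal
tensor with diagonalizable blocks is diagonalizable, by permuting rows and
columns. So it suffices to divide the blocks into groups, each of which can
be made diagonalizable with at most half as many rank one terms as it has
columns.

One term suffices for each block. Indeed, let $N$ be the companion matrix
with eigenvalues $1,\ldots,k$. Changing the last row of one slice turns $M$
into $N$, and turns $L_k$ $(k\geq1)$ into $((E_k,0);(N,0))$. For $L_k^T$ we
transpose. The blocks $L_0$, $L_0^T$ and those of size $1\times1$ need no
term. Hence every block other than $L_1^T$ can form a group by itself.

Since $m\leq n$, there are at least as many blocks of type $L$ as of type
$L^T$. So we can pair each block $L_1^T$ with a block $L_k$ of its own. The
pair has $k+2$ columns, and it needs one term if $k=0$ and at most two if
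$k\geq2$. If $k=1$, add $1$ to the $(2,2)$ entry of both slices. This is one
term, and the new slices $A$ and $B$ satisfy
$$
sA+tB=\begin{pmatrix}s&t&0\\0&s+t&s\\0&0&t\end{pmatrix}.
$$
Thus $(A+B)^{-1}A$ has the distinct eigenvalues $1$, $1/2$ and $0$, and
$(A;B)$ is diagonalizable.
\end{proof}

\begin{thm}\label{thm:many}
Let $m\leq n$ and $q\geq0$. Then
\begin{align*}
\maxrank_\FFF(m,n,2q+1)&\leq m+qn,\\
\maxrank_\FFF(m,n,2q+2)&\leq m+qn+\min\{m,\lfloor n/2\rfloor\}.
\end{align*}
\end{thm}

\begin{proof}
With $2q+1$ slices, choose bases in which the last slice is diagonal. With
$2q+2$ slices, use Lemma~\ref{lem:half} to make the last two diagonal, at the
cost of $\min\{m,\lfloor n/2\rfloor\}$ terms. Divide the other slices into
$q$ pairs. By Lemma~\ref{lem:pair}, subtracting $n$ terms from a pair leaves
it diagonal. What remains has only diagonal slices, so its rank is at
most~$m$.
\end{proof}

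For even $p=2q+2$, the second bound is at most $m+n(p-1)/2$ and at most
$2m+n(p-2)/2$. If $m=n$, it is also at most $n(p+2)/2-1$, since
$\lfloor n/2\rfloor\leq n-1$. Together with the first bound, these are all
the assertions of \cite[Theorems 3.4 and 3.7]{SMS}.

\end{document}
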